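# Black-Box Assisted Regression: The Exact Price of Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner has $n$ noisy labels and a fixed predictor $f_0$, whose residual is Hölder smooth and has $L_2(P_X)$ norm at most an unknown $\delta$. Zhou (2026) attains the risk $C\min\{\delta^2,n^{-2\beta/(2\beta+d)}\}+C'/n$ and leaves open how far the additive term can be reduced. For every additive term $e^{-t}$ with $t=o(n)$, we determine the best possible leading term up to a factor $1+o(1)$, uniformly in $\delta$. It equals
$$\max\{R_n(\delta),\ \min\{\delta^2,D_n(t)\}\}.$$
Here $R_n(\delta)$ is the minimax risk of an oracle that knows $\delta$ and $P_X$, and $D_n(t)$ is a squared detection radius. One estimator attains this bound for all radii and all admissible designs, and its risk on the model never exceeds that of $f_0$ by more than $e^{-t}$. In particular, adaptation with the exact minimax constant is possible if and only if $t=o(n^{d/(2\beta+d)})$. For Sobolev residuals we compute the whole tradeoff explicitly.

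## 1. Introduction

A pretrained predictor can often be queried but not inspected or retrained. A small labeled sample may be used to correct it, but a correction fitted to noise makes a good predictor worse. The learner therefore wants both to correct as efficiently as possible and to lose almost nothing when no correction is needed.

Zhou (2026) formalized this as black-box assisted regression. The main result there (Theorems 5.4 and 5.5) is a lower bound $c\min\{\delta^2,\delta_c^2\}$, where $\delta_c=n^{-\beta/(2\beta+d)}$, together with an estimator whose risk is at most
$$C\min\{\delta^2,\delta_c^2\}+C'/n\qquad\text{for all }\delta\ge0. \tag{1}$$
This leaves two gaps. The additive term dominates when the black box is very accurate, and the constant $C$ allows a risk several times that of $f_0$. The gaps are linked, since a smaller additive term may force a larger leading term.

We close both by finding the exact tradeoff between them. First, we prove a lower bound, at every radius, for any estimator whose risk at $f^*=f_0$ is at most $e^{-t}$. Second, we construct one estimator that matches it up to $1+o(1)$ at all radii simultaneously, with constant exactly one in front of $\delta^2$. Third, we deduce a phase transition in the safety level at $t\asymp n^{d/(2\beta+d)}$ and compute the critical curve for Sobolev classes. Finally, we give a simple validation rule that achieves the optimal order and stays safe under arbitrary designs and heavy-tailed noise.

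## 2. Related Work

**Learning from a black box.** We use the model and the residual-plus-validation architecture of Zhou (2026). Li and Zhang (2026) obtain minimax rates for personalizing a black box in terms of the Hölder parameters of the correction. Kwon and Ham (2026) treat distinct feature sets, with a validation cost of order $n^{-1/2}$. These are results about rates.

**Doing well at a point.** Minimax estimation under a risk constraint at one point goes back to Bickel (1983) for a normal mean. Nonparametric versions include Brown and Low (1996) and Brown, Low and Zhao (1997). The closest result is that of Cai and Low (2005, Corollary 1 and Theorem 2). In univariate white noise, they show that a rate-optimal estimator can have risk $\exp(-Dn^{1/(2\beta+1)})$ at one function for any fixed $D$, and that no larger order of exponent is possible. The *order* of the best exponent is therefore due to them. Their results do not give constants, the risk as a function of $\delta$, or a comparison with $f_0$ away from $f^*=f_0$.

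**Sharp estimation and detection.** Exact constants on ellipsoids are due to Pinsker (1980) for estimation, Efromovich and Pinsker (1984) for adaptation, and Ermakov (1990) for testing. For detection rates see Ingster (1993) and Guerre and Lavergne (2002). For small type I errors see Ingster and Suslina (2004) and Ermakov (2008). Our separate evaluations of $R_n$ and $D_n$ follow these lines of work.

**Tools.** Our test statistics are growth-optimal e-values (Grünwald, de Heide and Koolen, 2024), built from information projections (Csiszár, 1975). We compare designs using the I-MMSE identity (Guo, Shamai and Verdú, 2005) and an interpolation in the style of Guerra and Toninelli (2002). The case $w=0$ of Lemma A.1 is the entropic Kneser–Poulsen theorem of Aishwarya and Li (2025). Lemma A.4 is a standard holdout inequality (cf. Wegkamp, 2003), and Section 5.4 uses the influence function of Catoni (2012).

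**Summary.** The new result is that the constrained risk is asymptotically the *maximum* of an estimation term and a detection term, and that one safe estimator attains it at every radius. This holds for Hölder classes of every smoothness and dimension, with an unknown design density that need not be continuous.

## 3. Problem Setup

We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$. The $x_i$ are i.i.d. from $P_X$ on $[0,1]^d$, and the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of them. Write $r^*=f^*-f_0$ and $z_i=y_i-f_0(x_i)$. With $\|\cdot\|$ the norm of $L_2(P_X)$, the risk is $\mathcal R(\hat f,f^*)=\mathbb E\|\hat f-f^*\|^2$.

Let $\mathcal H(\beta,L)$ consist of the functions whose derivatives up to order $\lfloor\beta\rfloor$ are bounded by $L$, and whose derivatives of that order are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $L$. As in Zhou (2026), set
$$\mathcal G=\{r\in\mathcal H(\beta,L):\|r\|_\infty\le B\},\qquad \mathcal F(\delta)=\{f_0+r:\ r\in\mathcal G,\ \|r\|\le\delta\}.$$
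The user chooses a safety level $t\in(0,n]$. Throughout,
$$N=n^{d/(2\beta+d)}=n\delta_c^2,\qquad T=N+t,\qquad \omega=T/n .$$

## 4. Method

The estimator first tests whether the black box is wrong. Only if the test rejects does it use validation to choose a correction.

### 4.1 The Gated Residual Estimator

Let $a,\omega_0>0$ be the small constants fixed in Appendix A.1, and put $\eta=\omega^a$ and $\varepsilon=\eta^3$. Reserve $\lceil\varepsilon n\rceil$ observations for validation. On the remaining design $X$, write $Y=(z_i/\sigma)_i$ and $g_X=(g(x_i)/\sigma)_i$, and let $|g|_X$ be the Euclidean norm of $g_X$.

For a finitely supported prior $\pi$ on $\mathcal G$, define
$$\ell_\pi(y)=\log\sum_g\pi(g)\exp\big(\langle g_X,y\rangle-|g|_X^2/2\big).$$
Let $m_\pi\in\mathcal G$ be the posterior mean function given $Y$. Given $X$, with the residual $g$ drawn from $\pi$, put $K_X(\pi)=\mathbb E\,\ell_\pi(Y)$ and $M_X(\pi)=\mathbb E|m_\pi-g|_X^2$. Fix a finite $n^{-2}$-net $\mathcal G_0\subset\mathcal G$ in the supremum norm.

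> **Algorithm 1 (Gated Residual Estimator).** If $\omega>\omega_0$, return $f_0$. Otherwise:
>
> 1. **Residual learning.** For each nonempty shell $S_j=\{g\in\mathcal G_0:j-1\le|g|_X^2<j\}$, $j\ge1$, choose priors on $S_j$: $\pi_j$ minimizing $K_X$, and $\nu_j$ maximizing $M_X$.
> 2. **Gate.** If $\ell_{\pi_j}(Y)\le t+2\eta(T+j)$ for every $j$, return $\hat f_t=f_0$.
> 3. **Selection.** Otherwise let $\hat r$ minimize the validation squared error among all the functions $\frac\eta4m_{\pi_j}$ and $m_{\nu_j}$. Return $\hat f_t=f_0+\hat r$.

There are at most $1+nB^2/\sigma^2$ shells. The objectives are continuous in the design and the prior, so the optimizers exist and can be chosen measurably.

### 4.2 Why a Gate Rather Than Validation Alone?

Write $Y=r^*_X+Z$, where $Z$ is standard Gaussian. The function $\ell_\pi$ is convex, with gradient $(m_\pi)_X$ at $Y$. Hence
$$\langle m_\pi,r^*\rangle_X\ \ge\ \ell_\pi(Y)-\ell_\pi(Z). \tag{2}$$
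Since $\mathbb Ee^{\ell_\pi(Z)}=1$, the last term is rarely large, *whatever the true residual is*. An open gate therefore certifies that a small multiple of $m_\pi$ strictly improves on $f_0$. This gain pays for the subsequent validation step, so no $1/n$ term appears. The candidates $m_{\nu_j}$ provide efficiency.

## 5. Theoretical Analysis

Theorems 5.5 and 5.6 together form the main result.

### 5.1 Assumptions and Definitions

**Assumption 5.1 (Random design).** $P_X$ has a density with values in $[p_-,p_+]\subset(0,\infty)$.

**Assumption 5.2 (Residual class).** The class $\mathcal G$ has the following properties.

- **(G1)** It is a convex symmetric set of continuous functions bounded by $B$.
- **(G2)** For $\rho\in(0,1]$, it has a supremum-norm $\rho$-net of log-cardinality at most $C\rho^{-d/\beta}$.
- **(G3)** For some $b\in(0,1]$, $\|g\|_\infty\le C\|g\|^b$ on $\mathcal G$.
- **(G4)** For $\rho>0$, it lies within $L_2(P_X)$ distance $\rho$ of a linear space of dimension at most $C\rho^{-d/\beta}$.
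- **(G5)** For some smooth $\psi\ne0$ supported in $(0,1)^d$, it contains $m^{-\beta}\sum_{k\in\{0,\dots,m-1\}^d}\pm\psi(m\,\cdot-k)$ for all $m\ge1$ and all signs.

The Hölder class of Section 3 has all five properties, so this adds nothing to the assumptions of Zhou (2026). Property (G2) is due to Kolmogorov and Tikhomirov (1959). For (G3), note that $|g|\ge\|g\|_\infty/2$ on a set of measure at least $c\|g\|_\infty^{d/\min(\beta,1)}$. Piecewise Taylor expansion gives (G4), and scaling gives (G5). Constants $c,C>0$ depend only on $\sigma$, $p_\pm$ and the class.

**Definition 5.3 (Benchmarks).** The oracle risk is
$$R_n(\delta)=\inf_{\hat f}\sup_{f^*\in\mathcal F(\delta)}\mathcal R(\hat f,f^*),$$
where $\hat f$ may depend on $\delta$ and $P_X$. Let $P_g$ be the law of the sample when $r^*=g$, and let $P_\pi=\sum_g\pi(g)P_g$. Put
$$\kappa_n(\delta)=\inf_\pi \mathrm{KL}(P_\pi\|P_0),\qquad D_n(t)=\sup\{\delta^2:\kappa_n(\delta)\le t\}.$$
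The infimum is over finitely supported priors on $\{g\in\mathcal G:\|g\|=\delta\}$, and $\inf\emptyset=\infty$. Finally,
$$\Psi_n(\delta,t)=\max\{R_n(\delta),\ \min\{\delta^2,D_n(t)\}\}.$$

**Proposition 5.4 (Size of the benchmarks).** *There is a constant $\delta_0>0$ such that:*

*(a) $R_n(\delta)\asymp\min\{\delta^2,\delta_c^2\}$. For $0<\delta\le\delta_0$, moreover, $1-R_n(\delta)/\delta^2\asymp\min\{1,(\delta/\delta_c)^{2+d/\beta}\}$.*

*(b) For $0<t\le n$, $\ D_n(t)\asymp t/n+\min\{(t/n^2)^{2\beta/(4\beta+d)},(t/n)^{1/2}\}$.*

*(c) If $N\ll t\ll n$, then $D_n(t)\sim2\sigma^2t/n$.*

*Proof in Appendix B.1.*

### 5.2 Minimax Lower Bounds

Taking $\delta=0$ in a bound of the form (1) shows that the additive term bounds the risk at $f^*=f_0$. The lower bound uses only this constraint.

**Theorem 5.5 (Lower bound).** *Under Assumptions 5.1 and 5.2, let $n\ge1$ and $0<t\le n$. Every estimator with $\mathcal R(\hat f,f_0)\le e^{-t}$, even one that knows $\delta$ and $P_X$, satisfies*
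$$\sup_{f^*\in\mathcal F(\delta)}\mathcal R(\hat f,f^*)\ \ge\ (1-C\omega^c)\,\Psi_n(\delta,t)\qquad\text{for all }\delta\ge0 .$$

*Proof in Appendix B.2.*

### 5.3 Upper Bounds and Adaptivity

**Theorem 5.6 (Upper bound).** *Under the same conditions, Algorithm 1, which uses neither $\delta$ nor $P_X$, satisfies*
$$\sup_{f^*\in\mathcal F(\delta)}\mathcal R(\hat f_t,f^*)\ \le\ \min\big\{\delta^2,\ (1+C\omega^c)\,\Psi_n(\delta,t)\big\}+e^{-t}\qquad\text{for all }\delta\ge0 .$$
*In particular, $\mathcal R(\hat f_t,f^*)\le\|f_0-f^*\|^2+e^{-t}$ whenever $r^*\in\mathcal G$.*

*Proof in Appendix B.3.*

**Implication.** If $t=o(n)$, then $\omega\to0$ and the two leading terms agree, including their constants. The choice $t=N$ already replaces (1), for every $n$, by
$$\min\{\delta^2,C\delta_c^2\}+\exp\big(-n^{d/(2\beta+d)}\big). \tag{3}$$

**Corollary 5.7 (Phase transition in the safety level).** *Let $t_n>0$.*

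*(a) There are estimators satisfying*
$$\sup_{f^*\in\mathcal F(\delta)}\mathcal R(\hat f,f^*)\le(1+o(1))R_n(\delta)+e^{-t_n}\quad\text{uniformly in }\delta\ge0$$
*if and only if $t_n=o(N)$.*

*(b) If $N\ll t_n\ll n$, the optimal leading term is $(1+o(1))\min\{\delta^2,2\sigma^2t_n/n\}$, uniformly in $\delta$.*

*Proof in Appendix B.4.*

### 5.4 A Distribution-Free Guarantee for Safe Selection

If sharp constants are not needed, a simpler gate suffices. Train any residual learner $\hat r$ and clip it to $[-B,B]$. Put $V=4\sigma^2+11B^2$ and $\phi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. On $m$ independent validation points, return $\tilde f=f_0+\hat r$ if
$$\sum_{i=1}^m\phi\Big(\frac{2z_i\hat r(x_i)-\frac54\hat r(x_i)^2}{2V}\Big)>t,$$
and return $\tilde f=f_0$ otherwise.

**Theorem 5.8.** *Assume only that the data are i.i.d., $\|r^*\|_\infty\le B$, $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]\le\sigma^2$. Then $\mathbb P(\|\tilde f-f^*\|>\|f_0-f^*\|)\le e^{-t}$, and*
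$$\mathcal R(\tilde f,f^*)\le\min\Big\{\|r^*\|^2+4B^2e^{-t},\ \ 25\,\mathbb E\|\hat r-r^*\|^2+\frac{10V(t+1)}m\Big\}.$$

*Proof in Appendix B.5.* With a rate-optimal learner, $m\asymp n$ and $t=N+\log(1+4B^2)$, this gives (3).

### 5.5 The Price of Safety: Explicit Constants

Let $P_X$ be uniform and suppose $\gamma=2\beta/d>1$. Let $(\varphi_k)_{k\ge1}$ be the real trigonometric basis, ordered by frequency, with $\varphi_k^2\le2$. Take
$$\mathcal G=\Big\{\sum\theta_k\varphi_k:\sum k^\gamma\theta_k^2\le Q\Big\},\qquad N_0=(nQ/\sigma^2)^{1/(\gamma+1)}.$$
With integrals over $(0,\infty)$, define
$$\mathsf R(u)=\min_{\mu>0,\ 0\le\nu\le1}\Big\{\int\big(1-\sqrt{\nu+\mu x^\gamma}\big)_+^2dx+\mu+\nu u\Big\}.$$
Define $\mathsf D(\tau)=\int v$, where $v=W/(1-W)$ and $W(x)=W_0(1-(x/\Lambda)^\gamma)_+$. Here $W_0\in(0,1)$ and $\Lambda>0$ solve
$$\int x^\gamma v=1,\qquad \int\big(v-\log(1+v)\big)=2\tau. \tag{4}$$

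**Theorem 5.9 (Sobolev residuals).** *This class satisfies Assumption 5.2. For fixed $u,\tau>0$, with $\delta^2=u\sigma^2N_0/n$ and $t=\tau N_0$,*
$$\Psi_n(\delta,t)\sim\frac{\sigma^2N_0}{n}\max\{\mathsf R(u),\ \min\{u,\mathsf D(\tau)\}\}.$$

*Proof in Appendix B.6.*

At a fixed radius there are thus three regimes. Safety is free while $\mathsf D(\tau)\le\mathsf R(u)$. The risk then follows the detection curve. Once $\mathsf D(\tau)\ge u$, no safe estimator improves on the worst-case risk of $f_0$ to first order.

As $u\to\infty$, $\mathsf R(u)$ tends to Pinsker's constant. For $\beta=d$ this is $(3/4)^{1/3}$, which $\mathsf D$ reaches at $\tau\approx0.08$.

## 6. Discussion

**Statistical interpretation.** A safe estimator must essentially keep $f_0$ unless it can reject $f^*=f_0$ at level about $e^{-t}$. Undetectable residuals then cost their full energy, and detectable ones cost at most the oracle risk. Each residual incurs only one of these costs, which explains the maximum in $\Psi_n$.

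**Scope.** For Hölder classes, $R_n$ and $D_n$ are variational quantities. We give their orders, but no closed form at the critical scale.

**Limitations.** Algorithm 1 assumes Gaussian noise, knows $\sigma$, $\mathcal G$ and $p_\pm$, and is not computationally efficient. The exponent $c$ is not optimized. Theorem 5.8 is cheap to implement and needs much weaker assumptions, but loses a constant factor. We report no experiments.

## 7. Conclusion

With an additive term $e^{-t}$ and $t=o(n)$, the optimal risk in black-box assisted regression is asymptotically $\max\{R_n(\delta),\min\{\delta^2,D_n(t)\}\}$. A likelihood-ratio gate followed by validation attains it at every radius. Ignorance of the prior error and of the design costs nothing at first order exactly when $t=o(n^{d/(2\beta+d)})$.

## Appendix A. Notation and Basic Preliminaries

### A.1 Notation

We rescale squared distances by $n/\sigma^2$. For a function $g$, put $|g|^2=n\|g\|^2/\sigma^2$, with inner product $\langle\cdot,\cdot\rangle$. For $s=\sqrt n\,\delta/\sigma$, put
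$$R(s)=nR_n(\delta)/\sigma^2,\qquad \kappa(s)=\kappa_n(\delta),\qquad D(t)=nD_n(t)/\sigma^2 .$$
We write $r=r^*$ and $q=2\beta/(4\beta+d)$. The prior $\lambda\pi$ is the image of $\pi$ under $g\mapsto\lambda g$.

Fix $a>0$ with $3a(2+d/\beta)<b$ and $a(9+d/\beta)\le d/(4\beta+2d)$. Since $\omega\ge1/n$,
$$\eta^{9+d/\beta}\,T\ge\sqrt N. \tag{5}$$
The constant $\omega_0$ is chosen small enough for the inequalities below. The condition $\omega\le\omega_0$ makes $\eta$ small and $n$ large, so that $\sqrt N$ exceeds any prescribed multiple of $\log n$. We assume $\omega\le\omega_0$ wherever $\eta$ or $\varepsilon$ appears.

### A.2 Gaussian Channels

Let $|\cdot|_*$ be a seminorm induced by an inner product, and let $\pi$ be a bounded prior on a finite-dimensional space of functions. Represent that space by Euclidean vectors $g_*$ of norm $|g|_*$. In the channel $\sqrt\alpha\,g_*+Z$, let $I_*(\pi,\alpha)$ be the mutual information and $M_*(\pi,\alpha)$ the Bayes risk under the loss $|\cdot|_*^2$. Let $K_*(\pi)$ be the KL divergence of the law of $g_*+Z$ from that of $Z$. With $M_*(\pi)=M_*(\pi,1)$, this agrees with Section 4.1.

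The function $M_*(\pi,\cdot)$ is nonincreasing, and
$$\partial_\alpha I_*(\pi,\alpha)=\tfrac12M_*(\pi,\alpha),\qquad K_*(\pi)=\tfrac12\mathbb E|g|_*^2-I_*(\pi,1). \tag{6}$$
The first identity holds for every input with finite second moment (Guo, Shamai and Verdú, 2005). The second is the chain rule for KL divergence. For the full design $X'$, we have $\mathrm{KL}(P_\pi\|P_0)=\mathbb EK_{X'}(\pi)$.

**Lemma A.1 (Comparison).** *Let $(U,V)$ be a pair of bounded random vectors. Suppose $|u-u'|^2\le|v-v'|^2+w$ for any two points $(u,v),(u',v')$ of its support. Then $I(U;U+Z)\le I(V;V+Z')+w/4$ for independent standard Gaussian noises $Z,Z'$.*

*Proof.* Let $F(\alpha,\alpha')=I(U,V;\sqrt\alpha U+Z,\sqrt{\alpha'}V+Z')$. Let $(U',V')$ be a conditionally independent copy of $(U,V)$ given both outputs. Apply the chain rule, and then (6) conditionally on one output. This gives
$$\partial_\alpha F=\tfrac14\mathbb E|U-U'|^2,\qquad \partial_{\alpha'}F=\tfrac14\mathbb E|V-V'|^2 .$$
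Both derivatives are continuous by dominated convergence. Hence $\frac d{d\alpha}F(\alpha,1-\alpha)\le w/4$. Integrate over $[0,1]$. ∎

**Lemma A.2 (Extremal priors).** *Let $S\subset\mathcal G$ be finite.*

*(a) Under fixed or random design, let $\pi$ minimize $K(\pi)=\mathrm{KL}(P_\pi\|P_0)$ over priors on $S$, and let $\ell=\log(dP_\pi/dP_0)$. Then $\mathbb E_g\ell\ge K(\pi)$ for $g\in S$, with equality on the support of $\pi$.*

*(b) If $\nu$ maximizes $M_X$ over priors on $S$, then $\mathbb E_g[|m_\nu-g|_X^2\mid X]\le M_X(\nu)$ for $g\in S$.*

*Proof.* (a) Mix $\pi$ with weight $u$ on $g$, and let $\ell_u$ be the resulting log-likelihood ratio. By minimality and the nonnegativity of KL divergence,
$$K(\pi)\le(1-u)\mathbb E_\pi\ell_u+u\mathbb E_g\ell_u\le(1-u)K(\pi)+u\mathbb E_g\ell_u .$$
So $\mathbb E_g\ell_u\ge K(\pi)$. Let $u\downarrow0$, using the integrable bound $|\ell_u|\le\max_{h\in S}|\log(dP_h/dP_0)|$. Averaging over $\pi$ gives equality on the support.

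(b) For the analogous mixture $\nu_u$,
$$M_X(\nu)\ge M_X(\nu_u)\ge(1-u)M_X(\nu)+u\,\mathbb E_g[|m_{\nu_u}-g|_X^2\mid X].$$
Rearrange, divide by $u$, and use bounded convergence. ∎

**Lemma A.3 (Scaling).** *The ratio $R(s)/s^2$ is nonincreasing and at most $1$. Also $\kappa(\lambda s)\le\lambda^2\kappa(s)$ for $0<\lambda\le1$. Hence $\kappa$ is nondecreasing and $D(t)/t$ is nonincreasing.*

*Proof.* The estimator $f_0$ gives $R(s)\le s^2$. With independent copies $\xi_i'$ of the noise, the responses $\lambda z_i+\sqrt{1-\lambda^2}\,\xi'_i$ form a sample with residual $\lambda r\in\mathcal G$. Thus $\lambda^2R(s)\le R(\lambda s)$; the extra randomization can be removed by Jensen's inequality.

By (6), $K_X(\lambda\pi)=\frac12\int_0^{\lambda^2}(\mathbb E|g|_X^2-M_X(\pi,\alpha))\,d\alpha$. The integrand is nondecreasing, so $K_X(\lambda\pi)\le\lambda^2K_X(\pi)$. Average over the design. ∎

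### A.3 Validation

**Lemma A.4.** *Let $\hat h$ minimize the squared error on $m$ observations among $J$ fixed functions $h_j$ bounded by $B$. For $0<\lambda\le c$,*
$$\mathbb E\|\hat h-r\|^2\le(1+C\lambda)\min_j\|h_j-r\|^2+\frac{2\log J}{\lambda m}.$$

*Proof.* Put $g_j=h_j-r$ and $U_j=g_j(x)^2-2\xi g_j(x)$. Then $\hat h$ minimizes the sample mean $\bar U_j$, and
$$\mathbb Ee^{-\lambda U_j}=\mathbb Ee^{-(\lambda-2\lambda^2\sigma^2)g_j(x)^2}\le e^{-\lambda(1-C\lambda)\|g_j\|^2}.$$
Bounding a maximum of exponentials by their sum and using Jensen's inequality gives
$$\mathbb E\max_j\{(1-C\lambda)\|g_j\|^2-\bar U_j\}\le\frac{\log J}{\lambda m}.$$
Finally, $\mathbb E\min_j\bar U_j\le\min_j\|g_j\|^2$. ∎

Applied to a $\delta_c$-net from (G2), the lemma gives $R(s)\le CN$ for all $s$. Applied with $\lambda=\varepsilon$, together with (5), it shows that the selection step of Algorithm 1 satisfies
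$$\mathbb E\big[|\hat r-r|^2\mid\text{training data}\big]\le(1+C\varepsilon)\min_{h\text{ candidate}}|h-r|^2+\varepsilon T. \tag{7}$$

### A.4 Norm Equivalences Under Random Design

Call a seminorm $|\cdot|_*$ *faithful* if
$$\big||g|_*^2-|g|^2\big|\le C_0\varepsilon(|g|^2+T)\qquad\text{for all }g\in2\mathcal G,$$
where $C_0$ is given by the next lemma. Call a design $X$ faithful if $|\cdot|_X$ is. By polarization, faithfulness implies
$$|\langle g,h\rangle_*-\langle g,h\rangle|\le C\varepsilon(|g|^2+|h|^2+T)\qquad(g,h\in\mathcal G). \tag{8}$$

**Lemma A.5.** *For a suitable constant $C_0$, an i.i.d. design of size $m\in[(1-2\varepsilon)n,n]$ is faithful with probability at least $1-e^{-2T}$.*

*Proof.* Take a supremum-norm $\varepsilon\sqrt\omega$-net in $2\mathcal G$. Since $\omega\ge\delta_c^2$, its log-cardinality is at most $C\varepsilon^{-d/\beta}N$.

For a net point $g$, put $v=\|g\|^2+\omega$. By (G3), $g(x)^2$ is at most $Cv^b$ and has variance at most $Cv^{1+b}$. By Bernstein's inequality, its sample mean differs from $\|g\|^2$ by more than $\varepsilon v$ with probability at most
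$$2\exp(-cn\varepsilon^2v^{1-b})\le2\exp(-c\varepsilon^2\omega^{-b}T).$$
By the choice of $a$, $\varepsilon^{2+d/\beta}\omega^{-b}\to\infty$ as $\omega\to0$. The union bound is therefore at most $e^{-2T}$.

Passing from a net point to a general $g$ changes each squared norm by at most $C\varepsilon(\|g\|^2+\omega)$. Multiplying the empirical norm by $m/n$ has the same effect. ∎

**Lemma A.6 (Transfer).** *Let $|\cdot|_*$ be faithful and let $\pi$ be a finitely supported prior on $\mathcal G$.*

*(a) If $|g|\le s$ on the support, then $M_*(\pi)\le R(s)+C\eta T$.*

*(b) Suppose $0<s^2\le|g|^2\le s^2+w$ on the support, and let $\pi'$ be the image of $\pi$ under $g\mapsto g'=sg/|g|$. Then*
$$|\mathrm{KL}(P_{\pi'}\|P_0)-K_*(\pi)|\le C\big(w+\varepsilon(s^2+T)\big).$$

*Proof.* Let $X'$ be a faithful design of size $n$.

(a) On $2\mathcal G$, each of $|\cdot|_*^2$ and $|\cdot|_{X'}^2$ is at most $A$ times the other plus $C\varepsilon T$, where $A=1+C\varepsilon$. Put $\lambda^2=(1-\eta)/A$. By (6) and two applications of Lemma A.1,
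$$\begin{aligned}\tfrac\eta2M_*(\pi)&\le I_*(\pi,1)-I_*(\pi,1-\eta)\\&\le I_{X'}(\pi,A)-I_{X'}(\pi,\lambda^2)+C\varepsilon T\\&\le\tfrac12(\eta+C\varepsilon)M_{X'}(\pi,\lambda^2)+C\varepsilon T .\end{aligned}$$
Moreover, $M_{X'}(\pi,\lambda^2)=\lambda^{-2}M_{X'}(\lambda\pi)$. Let $\bar g$ be the posterior mean in the regression model with prior $\lambda\pi$. Since $g-\bar g\in2\mathcal G$, faithfulness gives
$$M_*(\pi)\le(1+C\eta)\,\mathbb E[|g-\bar g|^2\mid X']+C\eta T .$$
Average over faithful $X'$, using Lemma A.5 and the Bayes risk bound $\mathbb E|g-\bar g|^2\le R(s)\le CT$.

(b) For $g,h$ in the support, $|\langle g,h\rangle-\langle g',h'\rangle|\le|g||h|-s^2\le w$. By (8),
$$|\langle g,h\rangle_*-\langle g',h'\rangle_{X'}|\le C(w+\varepsilon(s^2+T)).$$
Lemma A.1, in both directions, and (6) give a bound of the same order for $|K_*(\pi)-K_{X'}(\pi')|$. Now average over all designs. Both divergences lie in $[0,Cn]$, so unfaithful designs contribute at most $Cne^{-2T}\le\varepsilon T$. ∎

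## Appendix B. Detailed Theoretical Analysis

### B.1 Proof of Proposition 5.4

**Step 1: A random-sign prior.** Put $\delta_0=(p_-\int\psi^2)^{1/2}$. For $\delta\le\delta_0$, take $m=\lfloor(\delta_0/\delta)^{1/\beta}\rfloor$. The functions in (G5) have a common norm, which is at least $\delta$. Scale them down to norm $\delta$, write them as $\sum_k\pm\psi_k$, and draw the signs uniformly. Then $\|\psi_k\|_\infty\le C\delta$.

Given the design, the signs are observed through independent Gaussian channels with signal-to-noise ratios $v_k=|\psi_k|_X^2\le C\delta^2n_k$. Here $n_k$ is the number of design points in cell $k$, a binomial variable with mean at most $Cnm^{-d}$.

A random sign observed at ratio $v$ has Bayes risk $1-\mathbb E\tanh(v+\sqrt vZ)\ge1-v$. By (6), its KL divergence is at most $v^2/4$. Therefore
$$R_n(\delta)\ge\delta^2(1-Cn\delta^{2+d/\beta}),\qquad \kappa_n(\delta)\le C\delta^4(n^2\delta^{d/\beta}+n).$$
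A point mass also gives $\kappa(s)\le s^2/2$ for $\delta\le\delta_0$.

**Step 2: Proof of (a).** The first claim follows from Step 1, the monotonicity of $R$, and $R\le CN$. Step 1 also gives the upper bound on $1-R_n(\delta)/\delta^2$.

For the reverse bound, take an orthonormal basis $(e_k)$ of the space in (G4) with $\rho^2=\delta^2/2$. The unbiased coefficient estimates $n^{-1}\sum_iz_ie_k(x_i)$ have total variance at most $V_\delta=C\delta^{-d/\beta}/n$. Multiplying them by $\lambda\in[0,1]$ gives risk at most
$$(1-\lambda)\delta^2+\lambda\rho^2+\lambda^2V_\delta .$$
For $\lambda=\min\{1,\delta^2/(4V_\delta)\}$, this is at most $(1-\lambda/4)\delta^2$.

**Step 3: A lower bound on $\kappa$.** Let $\Pi$ project $\mathbb R^n$ onto the evaluation vectors of the space in (G4). Its rank is at most $k=\min\{n,C\rho^{-d/\beta}\}$. If $|g|=s$, then $\mathbb E|\Pi g_X|^2\ge H:=s^2-n\rho^2/\sigma^2$.

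Apply the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_PF-\log\mathbb E_Qe^F$ conditionally on the design, with $F=\lambda|\Pi Y|^2/2$ and $0\le\lambda<1$. It gives $2\kappa(s)\ge\lambda H+k(\lambda+\log(1-\lambda))$. For $H>0$, the choice $\lambda=H/(H+k)$ yields
$$\kappa(s)\ge\tfrac12\big(H-k\log(1+H/k)\big)\ge\frac{H^2}{4(H+k)}. \tag{9}$$

**Step 4: Proof of (b) and (c).** Take $\rho^2=\delta^2/2$ in (9). With Step 1, this gives
$$\kappa_n(\delta)\asymp\min\big\{n\delta^2,\ \max\{n^2\delta^{4+d/\beta},n\delta^4\}\big\}\qquad(\delta\le\delta_0).$$
Inverting gives (b), since $\kappa_n$ is nondecreasing and $D_n\le B^2$.

For (c), the point-mass bound gives $D(t)\ge2t$. Taking $\rho=\delta_c$ in (9) gives $\kappa(s)\ge(1-o(1))s^2/2$ when $s^2\gg N$. Hence $D(t)\le(2+o(1))t$. ∎

We record the consequences used below:
$$R(s)\ge(1-Cs^2/N)s^2,\qquad D(t)\le C\big(t+N(t/N)^q\big)\le C(t+N), \tag{10}$$
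$$R(s)\ge c\min\{s^2,N\},\qquad D(t)\ge ct\quad(t\le n). \tag{11}$$
The bound on $D$ in (10) also holds for $t>n$, because $D\le nB^2/\sigma^2$.

### B.2 Proof of Theorem 5.5 (Lower Bound)

By enlarging $C$, we may assume $\omega\le\omega_0$. The maximal risk is at least $R_n(\delta)$ by definition. Put $H=\min\{n\delta^2/\sigma^2,D(t)\}$. It remains to bound the rescaled maximal risk below by $(1-C\eta)H$.

If $H\le\eta N$, this follows from the bound on $R(\sqrt H)$ in (10). So assume $H>\eta N$. Then (10) gives
$$t\ge c\eta^{1/q}T,\qquad H\le CT. \tag{12}$$

**Step 1: A prior that is hard to detect.** Put $s^2=(1-\eta)^2H$. Since $(1-\eta)H<D(t)$, Lemma A.3 gives $\kappa(s)\le(1-\eta)t$. Choose a finitely supported prior on $\{g\in\mathcal G:|g|=s\}$ with divergence at most $(1-2\eta/3)t$. Let $\pi$ minimize the divergence over priors on that finite support, and put $\ell=\log(dP_\pi/dP_0)$. By Lemma A.2(a),
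$$\mathbb E_g\ell\le(1-2\eta/3)t\qquad\text{for every }g\text{ in the support of }\pi .$$

**Step 2: Concentration.** Let $\ell^{(i)}$ and $\pi^{(i)}$ be the log-likelihood ratio and the posterior without observation $i$. Then
$$\ell-\ell^{(i)}=\log\int e^{F_i(h)}d\pi^{(i)}(h),\qquad F_i(h)=\frac{z_ih(x_i)-h(x_i)^2/2}{\sigma^2}.$$
Under $P_g$ we have $|F_i(h)|\le A_i|h(x_i)|$, where $A_i=(|\xi_i|+2B)/\sigma^2$. Using Jensen's inequality from below and $\log x\le x-1$ from above,
$$|\ell-\ell^{(i)}|\le A_ie^{A_iB}\int|h(x_i)|\,d\pi^{(i)}(h).$$
The objects $A_i$, $x_i$ and $\pi^{(i)}$ are independent, so $\mathbb E_g(\ell-\ell^{(i)})^2\le Cs^2/n$. The Efron–Stein inequality gives $\operatorname{Var}_g\ell\le Cs^2\le CT$. By Chebyshev's inequality, (12) and (5),
$$P_\pi\big(\ell>(1-\eta/3)t\big)\le\frac{CT}{(\eta t)^2}\le\eta .$$

**Step 3: Change of measure.** Let $E=\{|\hat f-f_0|>\eta s\}$. The constraint at $f_0$ and Markov's inequality give $P_0(E)\le ne^{-t}/(\sigma\eta s)^2$. Hence
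$$P_\pi(E)\le\eta+e^{(1-\eta/3)t}P_0(E)\le\eta+\frac{ne^{-\eta t/3}}{(\sigma\eta s)^2}\le2\eta,$$
because $\eta t\ge c\sqrt N$ by (12) and (5). So $P_g(E)\le2\eta$ for some $g$ in the support. Outside $E$, the rescaled loss at $g$ is at least $(1-\eta)^2s^2$. The risk at $g$ is thus at least $(1-2\eta)(1-\eta)^4H$. ∎

### B.3 Proof of Theorem 5.6 (Upper Bound)

By (11), $\Psi_n(\delta,t)\ge c\min\{\delta^2,\omega\}$. If $\omega>\omega_0$, the output $f_0$ has risk at most $\min\{\delta,B\}^2\le C\Psi_n(\delta,t)$, and the claim follows. Assume from now on that $\omega\le\omega_0$. Fix $r\in\mathcal G$ and put $s=|r|$.

**Step 1: Safety for small residuals.** Let $C_1$ be any fixed constant, with $\omega_0$ small in terms of it. We claim that
$$s^2\le C_1T\quad\Longrightarrow\quad\mathcal R(\hat f_t,f^*)\le\|r\|^2+e^{-t}. \tag{13}$$
Write $Y=r_X+Z$. Let $E$ be the event that $X$ is faithful and that $\ell_{\pi_j}(Z)\le t+\eta(T+j)$ for all $j$. The priors depend only on $X$, so $\mathbb E[e^{\ell_{\pi_j}(Z)}\mid X]=1$. Markov's inequality, Lemma A.5 and (5) give
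$$\mathbb P(E^c)\le e^{-2T}+Cne^{-t-\eta T}\le\frac{e^{-t}}{4B^2}.$$
The unscaled loss is at most $4B^2$, so $E^c$ contributes at most $e^{-t}$ to the risk.

Now condition on training data in $E$. If the gate stays closed, the rescaled loss is $s^2$. Otherwise some index $j$ opens it. Put $m=m_{\pi_j}$. By (2),
$$\langle m,r\rangle_X\ge\eta(T+j).$$
Since $m$ is an average of elements of $S_j$, we have $|m|_X^2\le j$, and hence $|m|^2\le2(T+j)$. By (8), $s^2\le C_1T$ and $\varepsilon=\eta^3$, it follows that $\langle m,r\rangle\ge\eta(T+j)/2$. Therefore
$$\big|\tfrac\eta4m-r\big|^2\le s^2-\tfrac{\eta^2}4(T+j)+\tfrac{\eta^2}8(T+j)\le s^2-\tfrac{\eta^2}8T .$$
By (7), the conditional expected loss is at most $s^2-\eta^2T/8+(CC_1+1)\eta^3T\le s^2$. This proves (13).

**Step 2: Efficiency for detectable residuals.** Choose $g_0\in\mathcal G_0$ with $\|g_0-r\|_\infty\le n^{-2}$. For a faithful $X$, let $S_j$ be the shell containing $g_0$. With $w=C\varepsilon(s^2+T)$, which does not depend on $X$, faithfulness gives
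$$|j-s^2|\le w,\qquad \big||g|^2-s^2\big|\le w\quad(g\in S_j).$$
Put $s_-^2=(s^2-w)_+$. Call $r$ *detectable* if
$$\kappa(s_-)>t+5\eta(T+s^2).$$
Suppose that this holds. Then $s_->0$, and Lemma A.6(b) gives
$$K_X(\pi_j)\ge\kappa(s_-)-Cw\ge t+4\eta(T+j).$$
The function $\ell_{\pi_j}$ is $\sqrt j$-Lipschitz, and $|g_0-r|_X\le Cn^{-3/2}$. Lemma A.2(a), applied to $g_0$, therefore gives
$$\mathbb E_r[\ell_{\pi_j}(Y)\mid X]\ge t+3\eta(T+j).$$
By the Gaussian Poincaré inequality, the conditional variance is at most $j$. So the gate stays closed with conditional probability at most $1/(\eta^2(T+j))$. This event contributes at most $2\eta^{-2}\le\eta T$ to the rescaled risk.

Next consider the candidate $m_{\nu_j}$. Given $X$, the laws of $Y$ under $r$ and $g_0$ are within $Cn^{-3/2}$ in total variation, and all losses are at most $Cn$. Lemmas A.2(b) and A.6(a) give
$$\mathbb E_r[|m_{\nu_j}-r|_X^2\mid X]\le M_X(\nu_j)+1\le R\big(\sqrt{s^2+w}\big)+C\eta T .$$
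By Lemma A.3 and $R(s)\le\min\{s^2,CT\}$,
$$R\big(\sqrt{s^2+w}\big)\le(1+w/s^2)R(s)\le R(s)+C\varepsilon T.$$
Pass to the population norm by faithfulness, and apply (7). Unfaithful designs contribute at most $Cne^{-2T}$. For detectable $r$ we obtain
$$\mathbb E|\hat f_t-f^*|^2\le R(s)+C\eta T\le CT. \tag{14}$$

**Step 3: Undetectable residuals are small.** If $r$ is not detectable, then
$$s^2\le w+D\big(t+5\eta(T+s^2)\big).$$
By (10), the right side is at most $CT+C\eta s^2$, so $s^2\le CT$. Substituting this back gives $s^2\le D(t+C\eta T)+C\varepsilon T$.

If $t\ge\sqrt\eta\,T$, Lemma A.3 gives $D(t+C\eta T)\le(1+C\sqrt\eta)D(t)$. Otherwise $T\le2N$, and (10) gives $D(t+C\eta T)\le C\eta^{q/2}T$. In both cases,
$$s^2\le D(t)+C\eta^{q/2}T\le CT. \tag{15}$$

**Step 4: Conclusion.** The constants in (14) and (15) do not depend on $C_1$, so we may choose $C_1$ larger than both. If $s^2>C_1T$, then $r$ is detectable, and (14) bounds its rescaled risk by $s^2$. With (13), this proves
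$$\mathcal R(\hat f_t,f^*)\le\|r\|^2+e^{-t}\qquad\text{for all }r\in\mathcal G. \tag{16}$$

Put $\Delta=n\delta^2/\sigma^2$ and $\zeta=\eta^{q/2}$. Since $R(\sqrt\Delta)\le\Delta$, the rescaled benchmark is
$$\Psi=\min\{\Delta,\ \max\{R(\sqrt\Delta),D(t)\}\}.$$
By (14)–(16), the risk on $\mathcal F(\delta)$ is at most
$$\frac{\sigma^2}n\min\{\Delta,\ \Psi+C\zeta T\}+e^{-t}.$$
It remains to make the error multiplicative.

- If $\Delta\ge\sqrt\zeta\,T$, then $\Psi\ge c\sqrt\zeta\,T$ by (11).
- If $\Delta<\sqrt\zeta\,T$ and $t\ge N$, then $D(t)\ge cT\ge\Delta$, so $\Psi=\Delta$.
- If $\Delta<\sqrt\zeta\,T$ and $t<N$, then $\Psi\ge(1-C\sqrt\zeta)\Delta$ by (10).

In each case $\min\{\Delta,\Psi+C\zeta T\}\le(1+C\sqrt\zeta)\Psi$, and $\sqrt\zeta=\omega^{aq/4}$. ∎

### B.4 Proof of Corollary 5.7

(a) Suppose $t_n=o(N)$. Then $D(t_n)=o(N)$ by (10). For $H=\min\{s^2,D(t_n)\}$, (10) gives $H\le(1+o(1))R(\sqrt H)\le(1+o(1))R(s)$, uniformly in $s$. Apply Theorem 5.6.

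Conversely, suppose that the bound holds and that $t_n\ge\tau N$ along a subsequence, for some $\tau\in(0,1]$. Taking $\delta=0$ gives $\mathcal R(\hat f,f_0)\le e^{-\tau N}$. At $\delta^2=D_n(\tau N)\asymp\delta_c^2$, Theorem 5.5 bounds the maximal risk below by $(1-o(1))\delta^2$. But $R_n(\delta)\le(1-c_\tau)\delta^2$ by Proposition 5.4(a), and $e^{-t_n}=o(\delta^2)$. This is a contradiction.

(b) Here $R_n(\delta)\le C\delta_c^2\ll D_n(t_n)$, so eventually $\Psi_n(\delta,t_n)=\min\{\delta^2,D_n(t_n)\}$. Apply Proposition 5.4(c). ∎

### B.5 Proof of Theorem 5.8

Condition on $h=\hat r$. Put $G=\|r\|^2-\|h-r\|^2$, $U=2zh(x)-\frac54h(x)^2$ and $\lambda=1/(2V)$. Then $\mathbb EU=G-\|h\|^2/4$ and $\mathbb EU^2\le V\|h\|^2$. Since $e^{\pm\phi(x)}\le1\pm x+x^2/2$,
$$\mathbb Ee^{\phi(\lambda U)}\le1+\lambda G,\qquad \mathbb Ee^{-\phi(\lambda U)}\le1-\lambda\big(G-\|h\|^2/2\big).$$
If $G<0$, the first bound and Markov's inequality show that $h$ is accepted with probability at most $e^{-t}$. This proves the probability statement and the first risk bound.

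If $\|h-r\|>\|r\|/5$, either output has loss at most $25\|h-r\|^2$. Otherwise $G-\|h\|^2/2\ge\|r\|^2/5$. Then $h$ is rejected with probability at most $e^{t-x}$, where $x=m\|r\|^2/(10V)$. The second risk bound follows from $x\min\{1,e^{t-x}\}\le t+1$. ∎

### B.6 Proof of Theorem 5.9

**Step 0: The class and the extremal profiles.** Since $\gamma>1$, Cauchy–Schwarz gives (G1). It also gives $\|g\|_\infty\le C(\sqrt k\|g\|+k^{(1-\gamma)/2})$ for all $k\ge1$, and hence (G3). Property (G2) is the entropy bound of Birman and Solomjak (1967) for Sobolev balls with $\beta>d/2$. Truncation gives (G4). Scaling and interpolation between integer Sobolev norms give (G5).

The integral defining $\mathsf R$ equals $\mu^{-1/\gamma}H(\nu)$, where $H$ is continuous and $0<H(\nu)\le(1-\nu)^{2+1/\gamma}$ for $\nu<1$. Minimizing over $\mu$ leaves $c_\gamma H(\nu)^{\gamma/(\gamma+1)}+\nu u$. The first term is $o(1-\nu)$ as $\nu\uparrow1$, so the minimum is attained with $\nu<1$ and $\mu>0$.

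At the minimizer, put $v_R(x)=((\nu+\mu x^\gamma)^{-1/2}-1)_+$. The first-order conditions say that $\int x^\gamma v_R=1$ and $\int v_R\le u$, with equality if $\nu>0$. Substitution gives $\mathsf R(u)=\int v_R/(1+v_R)$.

In (4), the first equation determines $\Lambda$ continuously from $W_0$. As $W_0\downarrow0$, we have $\Lambda\asymp W_0^{-1/(\gamma+1)}$, and the second integral is $O(\Lambda W_0^2)\to0$. As $W_0\uparrow1$, $v(\Lambda y)$ increases to $y^{-\gamma}-1$ on $(0,1)$. Then $\Lambda$ has a positive limit and the second integral diverges. So (4) has a solution, whose profile we call $v_D$.

**Step 1: Upper bounds on the benchmarks.** Put $v_k=n\theta_k^2/\sigma^2$. On $\mathcal G$ we have $\sum(k/N_0)^\gamma v_k\le N_0$.

The empirical Fourier coefficients are unbiased, with variance at most $(\sigma^2+2\delta^2)/n$. Multiply them by $1-c_k$, where $c_k^2=\min\{1,\nu+\mu(k/N_0)^\gamma\}$. The rescaled risk is at most
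$$(1+o(1))\sum(1-c_k)^2+(\nu u+\mu)N_0=(\mathsf R(u)+o(1))N_0 .$$

Next let $\pi$ be any finitely supported prior on $\{g\in\mathcal G:|g|=s\}$. Take $|\cdot|_*=|\cdot|$, which is faithful. Apply the variational inequality of Appendix B.1 with $F=\frac12\sum W_kY_k^2$, where $Y=g_*+Z$ in Fourier coordinates and $W_k=W(k/N_0)$. This gives
$$\begin{aligned}2K_*(\pi)&\ge\sum_k\big(W_k\mathbb Ev_k+W_k+\log(1-W_k)\big)\\&\ge W_0(s^2-N_0\Lambda^{-\gamma})+N_0\int\big(W+\log(1-W)\big)-o(N_0)\\&=2\tau N_0+W_0\big(s^2-\mathsf D(\tau)N_0\big)-o(N_0).\end{aligned}$$
The last line uses (4) and $v_D=Wv_D+W$. By Lemma A.6(b), $\kappa(s)>\tau N_0$ for large $n$ whenever $s^2/N_0$ is a fixed number above $\mathsf D(\tau)$. Hence $\limsup D(t)/N_0\le\mathsf D(\tau)$.

**Step 2: Lower bounds on the benchmarks.** Let $v\ge0$ be nonzero, bounded, continuous and compactly supported, with $\int x^\gamma v<1$. As in Pinsker's argument, draw the rescaled coefficients independently from $\mathcal N(0,v(k/N_0))$. Let $E$ be the event that $g\in\mathcal G$ and $\big||g|^2-\mathbb E|g|^2\big|\le N_0^{2/3}$. By Chebyshev's inequality, $\mathbb P(E)\to1$.

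Let $\pi$ be the conditional law given $E$. The Gaussian maximum-entropy bound gives
$$I_*(\pi,\alpha)\le\tfrac12\sum\log\big(1+\alpha v(k/N_0)/\mathbb P(E)\big).$$
Conditioning the original channel on $\mathbf 1_E$ gives
$$\tfrac12\sum\log\big(1+\alpha v(k/N_0)\big)\le\log2+I_*(\pi,\alpha)+\tfrac\alpha2\mathbb E[|g|^2\mathbf 1_{E^c}].$$
The last term is $o(N_0)$ by Cauchy–Schwarz.

Round $\pi$ to a finite subset of its support, so finely that squared distances change by at most $1$. By Lemma A.1, the information changes by at most $\alpha/4$. For the rounded prior, therefore,
$$I_*(\pi,\alpha)/N_0\to\tfrac12\int\log(1+\alpha v)\qquad\text{for all }\alpha>0.$$
These functions of $\alpha$ are concave and the limit is differentiable, so the derivatives converge too. By (6),
$$\frac{M_*(\pi)}{N_0}\to\int\frac v{1+v},\qquad \frac{K_*(\pi)}{N_0}\to\frac12\int\big(v-\log(1+v)\big).$$
On the support, $|g|^2/N_0\to\int v$ uniformly. Lemma A.6 now gives two conclusions:

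- If $\int v<u$, then $\liminf R(\sqrt{uN_0})/N_0\ge\int v/(1+v)$.
- If $\int(v-\log(1+v))<2\tau$, then $\liminf D(t)/N_0\ge\int v$.

Apply the first with $v=(1-\lambda)\min\{v_R,1/\lambda\}$ and the second with $v=(1-\lambda)v_D$, and let $\lambda\downarrow0$. With Step 1, this gives $R(\sqrt{uN_0})/N_0\to\mathsf R(u)$ and $D(\tau N_0)/N_0\to\mathsf D(\tau)$. The theorem follows from Definition 5.3. ∎
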